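\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}

\title{The Worst-Case and Smoothed Complexity of the Primal-Dual Algorithm for Discounted Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Applying the primal-dual method of linear programming to a discounted Markov decision process gives an algorithm whose search directions are available in closed form. Cogill introduced this algorithm and proved that it terminates. For $n$ states and $m$ actions his analysis allows about $m^n$ iterations, and he asked whether the true number is polynomial, either for a fixed discount factor $\gamma$ or uniformly in $\gamma$.

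We show that it is not, and we determine how large it is. For every $\gamma\in(0,1)$, the worst case over nondegenerate instances is exactly $2^n-1$ when $m=2$, and lies between $\frac12(2m)^{\lfloor n/2\rfloor}$ and $4(4m-4)^{\lfloor n/2\rfloor}$ in general. We then show that noise in the costs alone makes the same algorithm polynomial. If the costs are independent and have densities at most $\phi$ on $[0,1]$, the expected number of iterations is at most $n\sqrt{m\phi/(1-\gamma)}$, whatever the transition probabilities. Under mild conditions this is tight up to an absolute constant, in all four parameters at once. Finally, restarting the algorithm on randomly perturbed residual costs halves the error on any instance in $O(n\sqrt{\log m/(1-\gamma)})$ expected iterations.
\end{abstract}

\section{Introduction}

A discounted Markov decision process (MDP) models a controller who repeatedly observes one of $n$ states, takes one of $m$ actions, pays a cost, and moves to a random new state. Each period counts $\gamma$ times as much as the one before, so the effective planning horizon is $h=1/(1-\gamma)$. The optimal expected costs form the solution of a linear program, and many algorithms for MDPs are specializations of linear programming methods.

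The complexity of several of these algorithms is now well understood. Following Ye \cite{ye} and Hansen, Miltersen and Zwick \cite{hmz}, Scherrer \cite{scherrer} showed that policy iteration needs $O(nmh\log 2h)$ iterations, and that its single-switch form with the largest-advantage rule needs $O(n^2mh\log 2h)$. When $\gamma$ is part of the input, policy iteration can take exponential time \cite{fearnley,hollanders}, even with deterministic transitions \cite{zhongye}. Graur, Sidford and Tu \cite{gst} obtained faster exact algorithms by a reduction to approximate ones. A strongly polynomial algorithm for general linear programs was given by OpenAI in 2026 and has since been accelerated (see \cite{ltf}).

Much less is known about the primal-dual method, which underlies Dijkstra's algorithm and the Hungarian algorithm. Each of its iterations solves an auxiliary program, the dual of the restricted primal (DRP). Cogill \cite{cogill} solved the DRP of a discounted MDP in closed form and proved that the resulting algorithm terminates. His bound on its worst-case number of iterations is $f_{\rm PD}(n,m,\gamma)\le\sum_{k=1}^n m^k$. He closed with two questions. The first is whether the analyses of policy iteration extend to this algorithm, which would give $f_{\rm PD}=O(n^3mh\log 2h)$. The second is whether the first-passage subproblems that it solves along the way take a number of updates polynomial in $n$ and $m$ alone. We know of no later bound for the algorithm.

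We will first show that, for every $\gamma\in(0,1)$,
\[
f_{\rm PD}(n,2,\gamma)=2^n-1,\qquad
\tfrac12(2m)^{\lfloor n/2\rfloor}\le f_{\rm PD}(n,m,\gamma)\le 4(4m-4)^{\lfloor n/2\rfloor}.
\]
The upper bound halves the exponent of $m$ in Cogill's bound. The lower bound shows that the new exponent is optimal, and answers both of his questions negatively. We then show that the unmodified algorithm takes at most $n\sqrt{m\phi h}$ expected iterations when the costs are independent with densities at most $\phi$, and give a matching example. Thus noise in the costs yields a bound much smaller than the one in his first question. Finally, we supply the noise artificially and obtain a restarted primal-dual algorithm that is polynomial in $n$ and $\sqrt h$ on every instance. All of these results count iterations, and we do not claim a new best running time for solving MDPs.

Our analysis views the algorithm as a parametric simplex method \cite{gass}, whose parameter is a retirement cost in the sense of Whittle \cite{whittle}. For general linear programs, exponentially long parametric paths were built by Goldfarb \cite{goldfarb}, and Amenta and Ziegler \cite{az} found their order of growth in fixed dimension. Our worst-case upper bound adapts the ideas behind the upper bound theorem for polytopes \cite{mcmullen,alonkalai} to the product structure of policies. Our examples iterate a folding map, as in \cite{goldfarb,telgarsky}. The closest MDP construction we know is that of Kaul and V\'egh \cite{kv}, which builds on \cite{abgj}. It uses layers of minima and averages, with $\gamma$ extremely close to one, to obstruct interior point methods.

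For random costs, we use the conditioning on all but one coefficient that is familiar from Beier and V\"ocking \cite{bv}. Square-root bounds obtained by playing long edges against sharp turns appear in the smoothed analysis of the simplex method \cite{hlz,bh}, where the constraint matrix is perturbed as well. For MDPs, smoothed lower bounds for policy iteration are given in \cite{cy}, and smoothed upper bounds for deterministic transitions in \cite{ls}.

\section{Overview of the primal-dual algorithm}
\label{sec:overview}

Let $\cS=\{1,\ldots,n\}$, $m\ge2$ and $0<\gamma<1$. A state-action pair $e=(i,u)$ has a cost $c_e\ge0$ and transition probabilities $P_{ij}(u)$. Write
\[
A_ev=v_i-\gamma\sum_{j=1}^nP_{ij}(u)v_j .
\]
A vector $v$ is \emph{feasible} if $A_ev\le c_e$ for every $e$, and $e$ is \emph{tight} at $v$ if equality holds. The optimal value function $v^*$ is the componentwise greatest feasible vector.

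A \emph{partial policy} is a set $H$ of pairs whose states are distinct. We write $G$ for its set of states and $\overline G$ for the complement. The transition probabilities of its pairs into $G$ and $\overline G$ form matrices $P_{H,G}$ and $P_{H,\overline G}$. Since $(I-\gamma P_{H,G})^{-1}$ exists and is nonnegative, we have the comparison principle
\begin{equation}
\label{eq:compare}
d_{\overline G}\ge0\ \text{ and }\ A_ed\ge0\ \ (e\in H)
\quad\Longrightarrow\quad
d\ge0\ \text{ and }\ d_i\ge A_ed\ \ (e=(i,u)\in H).
\end{equation}
For a real number $t$, let $v^H(t)$ be the unique vector that equals $t$ on $\overline G$ and makes every pair of $H$ tight. It is affine in $t$, with slope $\hat v^H$ given by
\[
\hat v^H_{\overline G}=\one,\qquad \hat v^H_G=\gamma(I-\gamma P_{H,G})^{-1}P_{H,\overline G}\one .
\]
This is Cogill's solution of the DRP. By (\ref{eq:compare}) it satisfies $0\le\hat v^H\le\one$. We state his algorithm with one added variable, the \emph{level} $t$, which records the sum of the step sizes.

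\medskip
\noindent\textbf{Primal-dual algorithm \cite{cogill}:}
\begin{enumerate}
\item Set $v=0$, $t=0$ and $H=\emptyset$.
\item If $G=\cS$, return $v$.
\item Compute the \emph{rate} $\rho_e=A_e\hat v^H$ of every pair $e$.
\item Let $\theta=\min\{(c_e-A_ev)/\rho_e:\rho_e>0\}$. Set $v:=v+\theta\hat v^H$ and $t:=t+\theta$.
\item A pair attaining the minimum \emph{enters} $H$. If $H$ already had a pair at that state, the old pair \emph{leaves}. Go to Step 2.
\end{enumerate}

Step 4 is well defined because every pair at a state of $\overline G$ has rate at least $1-\gamma$. Pairs of $H$ have rate zero and so cannot enter. We write $N$ for the number of executions of Steps 3--5. We say that $H$ is \emph{held} at every level in the closed interval traversed by the iteration that uses it. The final $H$ is held at the final level and at all higher levels.

The next two lemmas are valid however ties in Step 5 are broken. Lemma~\ref{lem:path} describes the path of the algorithm, and Lemma~\ref{lem:rates} is a quantitative form of Cogill's termination argument. Define, with a componentwise minimum over all partial policies,
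\[
V(t)=\min_{H}v^H(t).
\]

\begin{lemma}
\label{lem:path}
If $H$ is held at level $t$, then $v^H(t)=V(t)$, and this is the greatest feasible vector that is at most $t\one$. In particular, every pair of $H$ is tight at $V(t)$, and $G$ contains every state with $V_i(t)<t$.
\end{lemma}

\begin{proof}
Steps 4 and 5 preserve the properties that $v$ is feasible, $v\le t\one$, and $v=v^H(t)$. These also hold at intermediate levels of an iteration, and beyond the final level, where $v^H$ is constant. If $w$ is feasible and $w\le t\one$, then (\ref{eq:compare}) applied to $v^{H'}(t)-w$ gives $w\le v^{H'}(t)$ for every partial policy $H'$. Taking $H'=H$ shows that $v^H(t)$ is the greatest such $w$. Taking $w=v^H(t)$ shows that $v^H(t)=V(t)$.
\end{proof}

\begin{lemma}
\label{lem:rates}
Suppose that a pair $e=(i,u)$ enters with rate $\rho$, changing $H$ to $H'$. Then $\hat v^{H'}\le\hat v^H$ and $\hat v^{H'}_i\le\hat v^H_i-\rho$. Consequently, no slope $\hat v^H$ is ever repeated, at most $m^k$ iterations have $|G|=k$, and the rates of all entering pairs sum to at most $n$.
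\end{lemma}

\begin{proof}
The vector $d=\hat v^H-\hat v^{H'}$ vanishes outside the states of $H'$. It satisfies $A_ed=\rho>0$, and $A_fd=0$ for the other $f\in H'$. The first claim follows from (\ref{eq:compare}) applied to $H'$. So $\one^T\hat v^H$, which starts at $n$ and stays nonnegative, falls by at least the entering rate in each iteration. Since $G$ only grows, the iterations with $|G|=k$ use distinct policies on a single set of $k$ states.
\end{proof}

The algorithm therefore terminates. By Lemma~\ref{lem:path} it returns $v^*$, and for all $t\ge0$ we have $V(t)\ge0$ and
\begin{equation}
\label{eq:bellman}
V_i(t)=\min\Big\{t,\ \min_u\Big(c_{(i,u)}+\gamma\sum_jP_{ij}(u)V_j(t)\Big)\Big\}.
\end{equation}
The final level is $\max_iv_i^*$, because the last state to join $G$ has value equal to the level.

We call an instance \emph{nondegenerate} if $\theta>0$ in every iteration. With positive costs, this follows from the assumption made in \cite[Lemma 2]{cogill} that Step 5 has no ties. Lemma~\ref{lem:generic} in the appendix shows that it holds for all cost vectors outside finitely many hyperplanes, so it can be enforced by the usual lexicographic perturbation. We let $f_{\rm PD}(n,m,\gamma)$ be the largest $N$ over nondegenerate instances.

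\section{Worst-case analysis of the primal-dual algorithm}

In this section we bound $f_{\rm PD}$ from both sides. We call the iterations with $|G|=k$ \emph{phase $k$}, for $0\le k<n$. The bounds on the length of a phase involve the numbers
\[
B(k,j)=\sum_{l=0}^j\binom kl(m-1)^l,\qquad g_{2j}=(2m)^j,\qquad g_{2j+1}=m(2m)^j .
\]
Lemma~\ref{lem:upper} bounds every phase from above. Lemma~\ref{lem:lower} gives one instance in which all phases are long. Theorem~\ref{thm:worst} combines the two.

\subsection{An upper bound}

The idea is that each exchange of actions is identified by about half of the actions involved in it.

\begin{lemma}
\label{lem:upper}
On a nondegenerate instance, phase $k$ has at most $B(k,\lfloor k/2\rfloor)+B(k,\lceil k/2\rceil)-1$ iterations.
\end{lemma}

\begin{proof}
Phase $0$ has one iteration, so let $k\ge1$. Let $H_0,\ldots,H_q$ be the partial policies of the phase, all on the same set $G$. Throughout the phase $v=t$ on $\overline G$, so we may regard each slack $s_e=c_e-A_ev$ as an affine function of $(v_G,t)\in\mathbb{R}^{k+1}$. The iteration using $H_r$ traverses a segment in this space, from level $t_r$ to level $t_{r+1}>t_r$. On this segment all slacks are nonnegative, and those of $H_r$ vanish.

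Fix $r\in\{1,\ldots,q\}$. The $k+1$ slacks of $H_{r-1}\cup H_r$ vanish at the common endpoint of segments $r-1$ and $r$. They have no other common zero, since those of $H_{r-1}$ define a line and the entering pair has nonzero rate along it. Hence they are a basis of the affine functions vanishing at that point, and there is an identity
\begin{equation}
\label{eq:identity}
t-t_r=\sum_{e\in H_{r-1}\cup H_r}y_es_e .
\end{equation}
On segment $r$, only the term of the leaving pair can be nonzero, so its coefficient is positive. Likewise, segment $r-1$ shows that the coefficient of the entering pair is negative. Therefore
\[
D_r=\{e:y_e<0\}\subseteq H_r,\qquad U_r=\{e:y_e>0\}\subseteq H_{r-1},\qquad |D_r|+|U_r|\le k+1 .
\]
If $D_r\subseteq H_p$, then (\ref{eq:identity}) gives $t\ge t_r$ on all of segment $p$, so $p\ge r$. If $U_r\subseteq H_p$, it gives $t\le t_r$ on all of segment $p$, so $p\le r-1$. Thus $H_r$ is the first policy of the phase to contain $D_r$, and $H_{r-1}$ is the last to contain $U_r$.

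For a partial policy $D$ on a subset of $G$, let $\chi_D$ be the function on the $m^k$ policies on $G$ that equals one if the policy contains $D$, and zero otherwise. The functions $\chi_D$ with $|D|\le j$ span a space of dimension at most $B(k,j)$. Indeed, at each state the indicator of one fixed action is one minus the sum of the other $m-1$ indicators, so that action can be eliminated.

Now evaluate the functions $1,\chi_{D_1},\ldots,\chi_{D_q}$ at $H_0,\ldots,H_q$. The resulting matrix is triangular with unit diagonal, so these functions are linearly independent. It follows that at most $B(k,j)-1$ indices $r$ have $|D_r|\le j$. The same argument for $\chi_{U_1},\ldots,\chi_{U_q},1$ shows that at most $B(k,j)-1$ indices have $|U_r|\le j$. Every $r$ satisfies $|D_r|\le\lfloor k/2\rfloor$ or $|U_r|\le\lceil k/2\rceil$. Hence $q\le B(k,\lfloor k/2\rfloor)+B(k,\lceil k/2\rceil)-2$.
\end{proof}

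\subsection{Instances requiring exponentially many iterations}

The example uses two lemmas from the appendix. Lemma~\ref{lem:realize} shows that any inequality $v_j\le b+\sum_iw_iv_i$ with $b\ge0$, $w\ge0$ and $\sum_iw_i\le\gamma$ is equivalent to the constraint of an action at state $j$. Lemma~\ref{lem:fold} provides affine functions $\ell_{ju}$ for which the recursion
\begin{equation}
\label{eq:gates}
x_j=\min_u\ \ell_{ju}(x_0,\ldots,x_{j-1}),\qquad j=1,\ldots,k,
\end{equation}
has at least $g_k$ different sequences of unique minimizers as $x_0$ ranges over $(0,1)$. The absolute values of the coefficients of each $\ell_{ju}$, including the constant, sum to at most $6m^2$.

These coefficients have both signs, so they cannot be used as probabilities. We will add them, at a much smaller scale, to a positive background. We will also make $x_0$ sweep its range once in every phase.

\begin{lemma}
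\label{lem:lower}
For all $n$, $m$ and $\gamma$ there is an MDP with positive costs on which phase $k$ has at least $g_k$ iterations for every $k<n$, however ties are broken. The same holds for all sufficiently close cost vectors. If $\gamma$ is rational, the MDP has encoding length polynomial in $n$, $m$ and the length of $\gamma$.
\end{lemma}

\begin{proof}
Put $\alpha=\gamma/(72n^3)$ and $\delta=\alpha/(36nm^2)$. Define affine functions of $v\in\mathbb{R}^n$ by
\begin{align*}
x_0(v)&=-1+6\sum_{i=1}^{n-1}(-1)^{i-1}v_i+3(-1)^{n-1}v_n,\\
x_j(v)&=\delta^{-j}\Big(v_j-j-\alpha\sum_{i=1}^nv_i\Big),\qquad 1\le j\le n .
\end{align*}
Give action $u$ at state $j$ the constraint $x_j(v)\le\ell_{ju}(x_0(v),\ldots,x_{j-1}(v))$, that is,
\begin{equation}
\label{eq:constraint}
v_j\le j+\alpha\sum_{i=1}^nv_i+\delta^j\ell_{ju}\big(x_0(v),\ldots,x_{j-1}(v)\big).
\end{equation}
Every coefficient of the functions $1$, $x_0(v)$ and $\delta^ix_i(v)$ is at most $6n$ in absolute value. So every coefficient of the last term of (\ref{eq:constraint}) is at most $\delta\cdot6m^2\cdot6n=\alpha$ in absolute value. The right side therefore has the form $b+\sum_iw_iv_i$ with $|b-j|\le\alpha$ and $0\le w_i\le2\alpha$. Since $2n\alpha\le\gamma$, Lemma~\ref{lem:realize} turns these constraints into an MDP with positive costs. The claim about encoding length is clear from the formulas.

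Let $0\le t\le n$, so that $V(t)\in[0,n]^n$. At $V(t)$, the right side of (\ref{eq:constraint}) is within $\alpha+2\alpha n^2\le1/(24n)$ of $j$. By Lemma~\ref{lem:path}, all constraints hold at $V(t)$, and each state either has value $t$ or has a tight constraint. Hence
\begin{equation}
\label{eq:close}
|V_j(t)-\min\{t,j\}|\le\frac1{24n}\qquad\text{for all }j .
\end{equation}

Fix $k<n$ and consider the levels $t\in[k+\frac14,k+\frac34]$. States $j>k$ have no tight pair, and states $j\le k$ have $V_j(t)<t$. So the algorithm has $G=\{1,\ldots,k\}$ at these levels. Moreover, the numbers $x_j(V(t))$ satisfy (\ref{eq:gates}), and the tight actions at state $j\le k$ are exactly the minimizers in (\ref{eq:gates}).

If we substitute $v_j=\min\{t,j\}$ into $x_0(v)$, we obtain a function of $t$ that equals $-1$ at even integers, equals $2$ at odd integers, and is affine in between. Its values at $k+\frac14$ and $k+\frac34$ are $-\frac14$ and $\frac54$, in some order. By (\ref{eq:close}), $x_0(V(t))$ differs from this function by at most $6n/(24n)=\frac14$. Being continuous, it takes every value in $(0,1)$ on the interval.

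By Lemma~\ref{lem:fold}, there are thus $g_k$ different policies $H$ on $\{1,\ldots,k\}$ with the following property. At some level $t$, every pair outside $H$ has positive slack at $v^H(t)$, and $v^H_j(t)<t$ for all $j\le k$. This property consists of finitely many strict inequalities, so it survives small changes in the costs. It implies $v^H(t)=V(t)$, and then Lemma~\ref{lem:path} forces the algorithm to hold $H$ at level $t$. Each of these policies is used in an iteration of its own.
\end{proof}

\begin{theorem}
\label{thm:worst}
For all $n\ge1$, $m\ge2$ and $\gamma\in(0,1)$,
\[
\sum_{k=0}^{n-1}g_k\ \le\ f_{\rm PD}(n,m,\gamma)\ \le\ \sum_{k=0}^{n-1}\min\big\{m^k,\ B(k,\lfloor k/2\rfloor)+B(k,\lceil k/2\rceil)-1\big\}.
\]
In particular, $f_{\rm PD}(n,2,\gamma)=2^n-1$, and for every $m$,
\[
\tfrac12(2m)^{\lfloor n/2\rfloor}\le f_{\rm PD}(n,m,\gamma)\le4(4m-4)^{\lfloor n/2\rfloor}.
\]
\end{theorem}

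\begin{proof}
The upper bound follows from Lemmas~\ref{lem:rates} and~\ref{lem:upper}. The lower bound follows from Lemma~\ref{lem:lower}, since the open set of cost vectors given there contains a nondegenerate one by Lemma~\ref{lem:generic}. For $m=2$ we have $g_k=2^k=m^k$, so the bounds coincide. In general, $g_{n-1}\ge\frac12(2m)^{\lfloor n/2\rfloor}$. Also $B(k,j)\le2^k(m-1)^j$, so the upper bound is at most
\[
\sum_{k=0}^{n-1}2^{k+1}(m-1)^{\lceil k/2\rceil}\le2^{n+1}(m-1)^{\lfloor n/2\rfloor}\le4(4m-4)^{\lfloor n/2\rfloor}.\qedhere
\]
\end{proof}

The lower bound holds for every fixed $\gamma$, so the bound proposed in Cogill's first question is false. In addition, at least $g_{n-1}$ of the iterations share the same set $G$. In his interpretation, they are consecutive policy improvements on a single first-passage subproblem. So his second question also has a negative answer for the improvements that the algorithm selects.

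\section{Primal-dual with random costs}

The instance above relies on extremely small differences between costs. In this section we measure how much noise is needed to remove such behavior. The transition probabilities remain arbitrary and are never perturbed.

\subsection{An upper bound}

By Lemma~\ref{lem:rates}, few pairs can enter with a large rate. We will show that a pair with a random cost is unlikely to enter with a small rate. For each pair $e$, define
\[
W^e(t)=\min_{H\not\ni e}v^H(t),\qquad \tau_e(t)=A_eW^e(t).
\]
These functions do not depend on $c_e$. They are continuous and piecewise affine, with finitely many pieces. If $H$ is held at level $t$ and $e\notin H$, then $V(t)\le W^e(t)\le v^H(t)=V(t)$, and therefore
\begin{equation}
\label{eq:deleted}
W^e(t)=v^H(t)=V(t).
\end{equation}

\begin{lemma}
\label{lem:rice}
Suppose that the costs $c_e\ge0$ are independent with densities $f_e$, and that $v^*\le T\one$ always holds. Then
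\[
\E N\le\Big(n\sum_e\int_0^T\E\big[f_e(\tau_e(t))\big]\,dt\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Fix $e$ and condition on all other costs. Divide $[0,T]$ into finitely many intervals on which $W^e$ is affine. With probability one, $c_e$ differs from the value of $\tau_e$ at every endpoint of these intervals.

Suppose that $e$ enters with rate $\rho$ at level $t\le T$, in the iteration using $H$. Then $e\notin H$ and $e$ is tight, so (\ref{eq:deleted}) gives $\tau_e(t)=c_e$. Hence $t$ is interior to one of the intervals, say $I$. On $I$ the affine function $W^e$ is at most $v^H$, with equality at the interior point $t$. The two therefore have the same slope $\hat v^H$, and $\rho$ equals the slope $\tau'_I$ of $\tau_e$ on $I$. Since slopes are never repeated, $e$ enters at most once in each interval. Thus
\[
\sum_{\text{entries of }e}\frac1\rho\ \le\sum_{I:\ \tau'_I>0}\frac{\one\{c_e\in\tau_e(I)\}}{\tau'_I}.
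\]
By a change of variables, the term for $I$ has conditional expectation $\int_If_e(\tau_e(t))\,dt$.

Let $\rho_1,\ldots,\rho_N$ be the entering rates of the whole run. Removing the conditioning and summing over $e$ gives
\[
\E\sum_{r=1}^N\frac1{\rho_r}\le\sum_e\int_0^T\E\big[f_e(\tau_e(t))\big]\,dt .
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:rates},
\[
N^2\le\Big(\sum_r\rho_r\Big)\Big(\sum_r\frac1{\rho_r}\Big)\le n\sum_r\frac1{\rho_r}.
\]
The lemma follows because $(\E N)^2\le\E N^2$.
\end{proof}

\begin{theorem}
\label{thm:smooth}
Fix any transition probabilities and any $\gamma\in(0,1)$. If the costs are independent, lie in $[0,1]$, and have densities at most $\phi$, then
\[
\E N\le n\sqrt{m\phi h}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:rice} with $T=h$. There are $nm$ pairs, and each integral is at most $\phi h$.
\end{proof}

\subsection{An example attaining the bound}

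The next example folds an interval $k$ times. Each fold doubles the number of oscillations and divides their amplitude by about four, so about $\sqrt{m\phi h}$ oscillations remain visible above the noise. Half of the states then switch action at every oscillation.

\begin{theorem}
\label{thm:smoothlower}
Let $Q=m\phi h$, and suppose that $\phi\ge10$, $h\ge\log_2Q$ and $n\ge2\log_2Q$. There are transition probabilities, and independent costs that are uniform on subintervals of $[0,1]$ of length $1/\phi$, for which
\[
\E N\ge\frac{n\sqrt{m\phi h}}{300}.
\]
\end{theorem}

\begin{proof}
Since $N\ge n$ always, we may assume $Q\ge1280$. Let $k=\lfloor\log_4(Q/1280)\rfloor$. The hypotheses give $h\ge2(k+1)$ and $n\ge4k+6$. Define
\[
r_0=1,\qquad \epsilon_j=\frac{r_j}{2+r_j},\qquad r_{j+1}=\frac{\gamma(1-\epsilon_j)}4\,r_j .
\]
Then $r_j\le4^{-j}$, so $\prod_j(1-\epsilon_j)^{-1}=\prod_j(1+r_j/2)\le e^{2/3}<2$. Also $\gamma^{k+1}\ge1-(k+1)/h\ge\frac12$. Hence $r_{k+1}\ge4^{-k-2}$.

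\emph{The MDP.} There are three states $L$, $M$ and $C$ at which every action is a self-loop. Their costs are uniform on intervals of length $1/\phi$ inside $[0,0.1]$, $[0.3,0.4]$ and $[0.9,1]$, respectively. All other costs are uniform on $[0,1/\phi]$. Put $p_0=M$ and $q_0=C$. For $0\le j\le k$, define two distributions on states:
\begin{itemize}
\item $\mathcal X_j$ moves to $q_j$ with probability $1-\epsilon_j$, and to $L$ otherwise.
\item $\mathcal Y_j$ moves to $p_j$ with probability $1-\epsilon_j$, and to $M$ otherwise.
\end{itemize}
For $0\le j<k$, the state $p_{j+1}$ has a group of $\lfloor m/2\rfloor$ actions with distribution $\mathcal X_j$, and its other actions form a group with distribution $\mathcal Y_j$. The actions of the state $q_{j+1}$ form one group, with distribution $\frac12(\mathcal X_j+\mathcal Y_j)$. The remaining $n-3-2k\ge n/2$ states are \emph{observers}. Each has two groups of the same sizes as those of $p_{j+1}$, with distributions $\mathcal X_k$ and $\mathcal Y_k$. The least cost in any group has expectation at most $\mu=2/(m\phi)$.

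\emph{The values.} Let $a=v_L^*$, $b=v_M^*$ and $D=b-a$. Then $0.2h\le D\le0.4h$ and $0.3h\le b\le0.4h$. We consider only levels $t\in[b,b+D]$. At these levels $V_L=a$, $V_M=b$ and $V_C=t$. Every other state has value at most $0.1+\gamma t<t$, so it belongs to $G$ and the term $t$ in (\ref{eq:bellman}) can be dropped.

Let $z_j=V_{q_j}-V_{p_j}$. Let $X_j$ and $Y_j$ be $\gamma$ times the mean of $V(t)$ under $\mathcal X_j$ and $\mathcal Y_j$. Since $\epsilon_j=(1-\epsilon_j)r_j/2$,
\[
X_j-Y_j=\gamma(1-\epsilon_j)\big(z_j-\tfrac12r_jD\big).
\]
Let $\eta_{j+1}$ be the sum of the least costs in the three groups of $p_{j+1}$ and $q_{j+1}$. Then (\ref{eq:bellman}) gives
\[
\big|z_{j+1}-\tfrac12|X_j-Y_j|\big|\le\eta_{j+1}.
\]
Compare $z_j$ with the noiseless sequence $\bar z_0=z_0=t-b$ and $\bar z_{j+1}=\frac12\gamma(1-\epsilon_j)|\bar z_j-\frac12r_jD|$. Each step of this recursion is $\frac12$-Lipschitz. Hence, at all the levels considered,
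\[
|z_k-\bar z_k|\le R:=\sum_{j=1}^k2^{j-k}\eta_j,\qquad \E R\le6\mu .
\]
Moreover, $\bar z_k/(r_kD)$ is the $k$-th iterate of the map $x\mapsto|2x-1|$, evaluated at $(t-b)/D$. So $\bar z_k$ alternates between $0$ and $r_kD$ along the levels $t_l=b+lD/2^k$, for $l=0,\ldots,2^k$.

\emph{The count.} Fix an observer, and let $\zeta$ and $\zeta'$ be the least costs in its two groups. At the levels $t_l$, the difference $(X_k+\zeta)-(Y_k+\zeta')$ is within $R+\zeta+\zeta'$ of $\pm2r_{k+1}D$, with alternating signs. By the choice of $k$,
\[
2r_{k+1}D\ge\frac{h}{40\cdot4^k}\ge\frac{32}{m\phi}=16\mu .
\]
Since $\E(R+\zeta+\zeta')\le8\mu$, Markov's inequality gives $R+\zeta+\zeta'<16\mu$ with probability at least $\frac12$. In that event the tight actions of the observer alternate between its two groups. By Lemma~\ref{lem:path}, at least $2^k$ iterations then have their entering pair at this observer. Summing over the observers,
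\[
\E N\ge\frac n2\cdot\frac12\cdot2^k\ge\frac n8\sqrt{\frac Q{1280}}\ge\frac{n\sqrt Q}{300}.\qedhere
\]
\end{proof}

\subsection{Random restarts for arbitrary costs}

We now consider a fixed instance with costs in $[0,1]$ and add the noise ourselves. Since we can choose its distribution, we can reduce the factor $m$ in Theorem~\ref{thm:smooth} to $\log m$. We use a truncated exponential distribution, as in \cite{bartal}; exponential perturbations were used for the simplex method in \cite{ks}. We assume exact real arithmetic and exact sampling.

\medskip
\noindent\textbf{Restarted primal-dual algorithm:}
\begin{enumerate}
\item Set $v=0$ and $T=h$.
\item If $T\le\varepsilon$, return $v$.
\item Put $\Delta=T/(2h)$ and $\sigma=\Delta/\ln(m+1)$. Draw independent numbers $\xi_e\in[0,\Delta]$, each with density $\exp(x/\sigma)/(m\sigma)$.
\item Run the primal-dual algorithm with the costs $\tilde c_e=c_e-A_ev+\xi_e$, and let $d$ be its output.
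\item Set $v:=v+d-\frac T2\one$ and $T:=T/2$. Go to Step 2.
\end{enumerate}

\begin{theorem}
\label{thm:restart}
For any costs in $[0,1]$ and any $0<\varepsilon<h$, the restarted algorithm returns a feasible $v$ with $\|v^*-v\|_\infty\le\varepsilon$. The expected total number of primal-dual iterations is at most
\[
n\sqrt{6h\ln(m+1)}\ \lceil\log_2(h/\varepsilon)\rceil .
\]
\end{theorem}

\begin{proof}
We first show by induction that at Step 2 the vector $v$ is feasible and $v^*-v\le T\one$. This is true initially. The residual costs $c_e-A_ev$ are nonnegative, and their optimal value function is $v^*-v$. Adding $\xi$ raises each optimal value by an amount between $0$ and $h\Delta=T/2$. Hence
\[
v^*-v\le d\le v^*-v+\tfrac T2\one\le\tfrac{3T}2\one .
\]
The new vector $v'=v+d-\frac T2\one$ thus satisfies $v^*-v'\le\frac T2\one$. It is feasible because $A_ev'\le A_ev+\tilde c_e-\Delta\le c_e$.

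Next we bound the length of one call in Step 4, conditional on the earlier calls. The density $f_e$ of $\tilde c_e$ satisfies
\[
\sigma f_e(x)\le\Pr[\tilde c_e<x]+\frac1m\qquad\text{for all }x,
\]
with equality on its support. Define $\tau_e$ using the costs $\tilde c$. Since $\tau_e(t)$ is independent of $\tilde c_e$,
\[
\sigma\,\E\big[f_e(\tau_e(t))\big]\le\Pr[\tilde c_e<\tau_e(t)]+\frac1m .
\]
If $\tilde c_e<\tau_e(t)$, then $W^e(t)$ is infeasible for the costs $\tilde c$. By (\ref{eq:deleted}), $e$ then belongs to every partial policy held at level $t$. These events are therefore disjoint for the $m$ pairs at any one state, and
\[
\sum_e\E\big[f_e(\tau_e(t))\big]\le\frac{2n}\sigma .
\]
Lemma~\ref{lem:rice}, with $3T/2$ as the bound on the values, gives $\E N\le n\sqrt{3T/\sigma}=n\sqrt{6h\ln(m+1)}$. There are $\lceil\log_2(h/\varepsilon)\rceil$ calls.
\end{proof}

An exact algorithm follows from the randomized reduction of Graur, Sidford and Tu \cite[Theorem 1.4]{gst}. It solves an MDP exactly using $\tilde O(n)$ expected calls to an approximate solver, together with $\tilde O(n^4+n^3m)$ further operations. Here $\tilde O$ hides powers of $\log(nm)$. Each call asks for the optimal values of an MDP with the same discount factor, at most $n$ states and at most $m$ actions per state, to within $\Theta(1-\gamma)$ times its largest absolute cost. After duplicating actions and rescaling the costs to $[0,1]$, Theorem~\ref{thm:restart} applies with $\varepsilon=\Theta(1/h)$.

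\begin{corollary}
Every discounted MDP can be solved exactly with $\tilde O(n^2\sqrt h\,\log 2h)$ expected primal-dual iterations and $\tilde O(n^4+n^3m)$ expected operations in the reduction.
\end{corollary}

\section{Conclusions}

The primal-dual algorithm for discounted MDPs was known to be finite, with a bound of order $m^n$ on its number of iterations. We showed that its worst case is $m^{\lfloor n/2\rfloor}2^{O(n)}$, that the exponent of $m$ is optimal for every discount factor, and that the exact answer for two actions is $2^n-1$. Its smoothed complexity under noise in the costs is $\Theta(n\sqrt{m\phi h})$ in the range covered by Theorem~\ref{thm:smoothlower}, and random restarts give a square-root dependence on the horizon for all instances.

One gap remains in the worst case. For $m\ge3$ we have located the growth factor per state only between $\sqrt{2m}$ and $2\sqrt{m-1}$, two numbers whose ratio is less than $\sqrt2$. We also do not know whether the perturbations in the restarted algorithm can be chosen deterministically without losing the bound of Theorem~\ref{thm:restart}.

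\section{Appendix}

This appendix proves three lemmas used in the worst-case analysis. Lemma~\ref{lem:generic} shows that degeneracy is exceptional. Lemma~\ref{lem:realize} uses a self-loop to adjust the total weight in a constraint. Lemma~\ref{lem:fold} shows that two minima of $m$ affine functions can fold an interval onto itself $2m$ times.

\begin{lemma}
\label{lem:generic}
For fixed transition probabilities and discount factor, the degenerate cost vectors lie in a finite union of hyperplanes.
\end{lemma}

\begin{proof}
If $\theta=0$ in the first iteration, then some cost is zero. Suppose that $\theta=0$ in a later iteration, in which $e'$ enters. Let the preceding iteration use $H$ and end at level $t$ with the entry of $e$. The pair $e'$ is not in the current partial policy. Nor is it a pair that has just left, since its return would restore $H$, contrary to Lemma~\ref{lem:rates}. So $e$ and $e'$ are distinct pairs outside $H$, and both are tight at $v^H(t)$.

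Because $A_e\hat v^H\ne0$, the equation $A_ev^H(t)=c_e$ determines $t$ as a linear function of the costs of $H\cup\{e\}$. Then $c_{e'}=A_{e'}v^H(t)$ is a linear function of the same costs. There are finitely many choices of $H$, $e$ and $e'$.
\end{proof}

\begin{lemma}
\label{lem:realize}
Let $b\ge0$, $w\ge0$ and $\omega=\sum_iw_i\le\gamma$. The inequality $v_j-\sum_iw_iv_i\le b$ is a positive multiple of the constraint $A_ev\le c_e$ of a suitable pair $e=(j,u)$.
\end{lemma}

\begin{proof}
Let $\kappa=(1-\gamma)/(1-\omega)\in(0,1]$. Define
\[
c_e=\kappa b,\qquad \gamma P_{ji}(u)=\kappa w_i+(1-\kappa)\one\{i=j\}.
\]
The numbers $\gamma P_{ji}(u)$ are nonnegative and sum to $1-\kappa(1-\omega)=\gamma$. Also $A_ev=\kappa(v_j-\sum_iw_iv_i)$.
\end{proof}

For the last lemma, number the actions $0,\ldots,m-1$. For odd $j$, put $Z=mx_{j-1}$ and
\[
\ell_{ju}=u(u+1)-(2u+1)Z .
\]
For even $j$, put $Z=mx_{j-2}$ and
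\[
\ell_{j0}=\frac{2(x_{j-1}+mZ)}{m-1},\qquad \ell_{ju}=2(u^2-2uZ-x_{j-1})\quad(1\le u\le m-1).
\]
In each case the absolute values of the coefficients, as a function of $x_0,\ldots,x_{j-1}$, sum to at most $6m^2$.

\begin{lemma}
\label{lem:fold}
There are at least $g_k$ sequences $(u_1,\ldots,u_k)$ with the following property: for some $x_0\in(0,1)$, the action $u_j$ is the unique minimizer in (\ref{eq:gates}) for every $j\le k$.
\end{lemma}

\begin{proof}
Let $Z=mx_0\in(0,m)$, and suppose that $2Z$ is not an integer. Write $Z=a+s$ with $a$ an integer and $0<s<1$. We have
\[
\ell_{1u}=(Z-u)(Z-u-1)-Z^2 .
\]
The product is negative only for $u=a$. So $u_1=a$ is the unique minimizer, and $x_1=-s(1-s)-Z^2$. This is the piecewise linear interpolation of $-Z^2$ at the integers.

For $1\le u\le m-1$ it follows that
\[
\tfrac12\ell_{2u}=(Z-u)^2+s(1-s).
\]
This equals $\min\{s,1-s\}$ if $u$ is the integer nearest to $Z$, and is strictly larger otherwise. The remaining function $\frac12\ell_{20}$ is the piecewise linear interpolation of $Z(m-Z)/(m-1)$ at the integers. It equals $Z$ on $[0,1]$, equals $m-Z$ on $[m-1,m]$, and is at least $1$ on $[1,m-1]$. Hence it equals $\min\{s,1-s\}$ when the integer nearest to $Z$ is $0$ or $m$, and is strictly larger otherwise. Therefore the unique minimizer $u_2$ is the integer nearest to $Z$, reduced modulo $m$, and $x_2=2\min\{s,1-s\}$.

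The admissible values of $Z$ form $2m$ open intervals. On these intervals $(u_1,u_2)$ takes the $2m$ distinct values $(a,a)$ and $(a,a+1\bmod m)$, and $x_2$ maps each interval onto $(0,1)$. The steps $j\ge3$ of (\ref{eq:gates}) repeat the construction with $x_2$ in place of $x_0$. So the number of sequences for $k$ steps is at least $2m$ times the number for $k-2$ steps. There is one sequence for $k=0$ and there are $m$ for $k=1$, which gives $g_k$.
\end{proof}

\end{document}
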